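# The Complexity of Non-Convex Optimization without a Smooth Distance Generating Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's $\widetilde O(\varepsilon^{-3})$ guarantee for max-structured non-convex optimization requires a distance generating function (DGF) with a Lipschitz gradient. This excludes the entropy, and he asked what can be guaranteed without it. We answer with three pairs of upper and lower bounds, the latter valid for all randomized algorithms. If the coupling function is smooth in norm and the DGFs are arbitrary, the complexity of finding a near-stationary point is $\Theta(\varepsilon^{-4})$. If the objective is only smooth relative to the entropy on the simplex in $\mathbb R^n$, this complexity is $\varepsilon^{-(n-2)/2}$ up to a factor $2^{O(n)}$, so grid search is essentially optimal. In the same class and in high dimension, an approximate KKT point costs $n\varepsilon^{-2}$ queries, up to a factor $\ln n$. Thus the dimension-free rates known for Bregman residuals cannot be transferred to either notion of stationarity.

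## 1. Introduction.

We study the cost of finding stationary points of non-convex problems when the DGF that describes the geometry need not be smooth.

### 1.1. Problem statement.

Let $\mathcal X$ and $\mathcal Y$ be nonempty compact convex sets in two finite-dimensional normed spaces. Following Zhao [19], consider
$$q^*:=\min_{x}\{q(x):=f(x)+r(x)\},\qquad f(x):=\max_{y\in\mathcal Y}\ \Phi(x,y)-g(y).\tag{1.1}$$
Here $r$ is closed and convex with domain $\mathcal X$, and $g$ is convex and continuous on $\mathcal Y$. The function $\Phi$ is continuously differentiable near $\mathcal X\times\mathcal Y$, and $\Phi(x,\cdot)$ is concave on $\mathcal Y$ for $x\in\mathcal X$. We are given $x_1\in\mathcal X$ with $q(x_1)-q^*\le\Delta$.

By a DGF on a set we mean any continuous, 1-strongly convex function on it. We are given DGFs $\omega_{\mathcal X}$ and $\omega_{\mathcal Y}$ whose ranges (maximum minus minimum) sum to at most $\Omega$.

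Zhao assumes in addition that $\omega_{\mathcal X}$ is twice continuously differentiable near $\mathcal X$, with a $\beta_{\mathcal X}$-Lipschitz gradient. His bounds grow polynomially in $\beta_{\mathcal X}$. On the unit simplex $\mathcal S_n\subseteq(\mathbb R^n,\|\cdot\|_1)$, the entropy $\omega_{\rm e}(x):=\sum_ix_i\ln x_i$ has $\beta_{\mathcal X}=\infty$. Removing these extra assumptions is the third open problem in [19, Section 8].

Once $\beta_{\mathcal X}$ is unbounded, smoothness in norm and smoothness relative to the DGF are no longer equivalent. We treat both.

**Assumption 1.1 (Smoothness in norm).** On $\mathcal X\times\mathcal Y$, each of $\nabla_x\Phi$ and $\nabla_y\Phi$ is $L$-Lipschitz in each of $x$ and $y$, with gradients measured in the dual norms.

**Assumption 1.2 (Entropic smoothness).** We have $\mathcal X=\mathcal S_n$ with the $\ell_1$-norm, $r$ is the indicator function of $\mathcal S_n$, $x_1$ is its barycenter, and $\mathcal Y$ is a singleton. Both $L\omega_{\rm e}+f$ and $L\omega_{\rm e}-f$ are convex on $\mathcal S_n$.

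The first is the setting of [19] with a common constant. The second is the relative smoothness condition of [1, 2]. Taking $\mathcal Y$ to be a singleton there only strengthens our lower bounds.

### 1.2. Convergence criteria.

A point $z\in\mathcal X$ is *$\varepsilon$-approximately stationary* ($\varepsilon$-AS) if $q$ has a Fréchet subgradient at $z$ of dual norm at most $\varepsilon$. A point $x\in\mathcal X$ is *$(\delta,\varepsilon)$-near-stationary*, or $(\delta,\varepsilon)$-NS, if it is within distance $\delta$ of an $\varepsilon$-AS point. We abbreviate $(\varepsilon/L,\varepsilon)$-NS to $\varepsilon$-NS.

This is the property certified by the criterion of [19] (see Lemma 4.1 there), stated without reference to $\beta_{\mathcal X}$. In Hilbert spaces it agrees with the Moreau envelope criterion up to constants.

The length of a Bregman proximal step, which we call the *Bregman residual*, does not certify it. For example, let $f(x)=-x_2$ on $\mathcal S_2$. The entropic step from $(1-t,t)$ has length $O(t)$, but for $\varepsilon<1/2$ the only $\varepsilon$-AS point is $(0,1)$.

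Under Assumption 1.2 we also use the Frank–Wolfe gap
$$\mathsf{gap}(x):=\langle\nabla f(x),x\rangle-\min_i\partial_if(x).$$
It is continuous and vanishes exactly at the stationary points. We call $x$ an *$\varepsilon$-KKT point* if $\mathsf{gap}(x)\le\varepsilon$.

### 1.3. Measure of computational cost.

A query at a point of $\mathcal X\times\mathcal Y$ returns $\Phi$ and its two partial gradients. An algorithm knows all the data except $\Phi$, and it may be adaptive and randomized. A task *needs $T$ queries* if every algorithm limited to fewer than $T$ queries succeeds with probability at most $1/3$ on some instance.

Our algorithms are deterministic. Our hard instances are $C^\infty$, and the lower bounds remain valid if a query returns derivatives of all orders.

### 1.4. Related work.

<u>*Max-structured problems.*</u> In Hilbert spaces, the exponent three of [19] is optimal for zero-respecting methods [17] and for deterministic methods [14]. Pan, Zheng and Li [14] also remove the logarithmic factors from the upper bound. For unstructured weakly convex functions, the deterministic exponent is four [11].

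<u>*Bregman methods.*</u> Rates for Bregman residuals under relative smoothness or relative weak convexity appear in [2, 9, 18]. Chen, Li and So [5] show that such residuals can vanish near non-stationary points, and that Bregman proximal-type methods can stall there. Their hardness result concerns that family of methods, and leaves open whether another method could do better.

<u>*Techniques.*</u> Section 4 builds on Nesterov's dual extrapolation [12]. Section 5 inserts a primal-dual chain [13] into a non-convex zero-chain [4], as is done in [14]. It hides the chain in the manner of [4, 16], using a norm modeled on James's tree space [8]. In Section 6, the hidden cone is inspired by the lower bound of Kornowski and Shamir [10] for non-smooth Lipschitz functions, and the upper bound uses the trapping idea of [3, 15]. Logarithmic barriers, used in Section 7, were applied to approximate KKT points in [6].

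### 1.5. Main contributions.

First, under Assumption 1.1 we give a method that works with arbitrary DGFs, and we prove that it is optimal in $L$, $\Delta$, $\Omega$ and $\varepsilon$. Hence the extra assumptions of [19] can be removed, and the worst-case price is a change of exponent from three to four.

Second, under Assumption 1.2 we show that near-stationarity needs exponentially many queries in $n$, even for constant $\delta$ and $\varepsilon/L$. We determine the exponent of $\varepsilon$ in every dimension.

Third, we show that $\varepsilon$-KKT points remain tractable under Assumption 1.2, but cost $n$ times the known bound for the Bregman residual.

**Table 1.** Query complexities. The parameter ranges are given in the theorems.

| Setting | Criterion | Complexity | Source |
|---|---|---|---|
| Assumption 1.1, Hilbert spaces | $\varepsilon$-NS | $\Theta(L^2\Delta\sqrt\Omega\,\varepsilon^{-3})$, deterministic | [14] |
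| Assumption 1.1, bounded $\beta_{\mathcal X}$ | $\varepsilon$-NS | $\widetilde O(\varepsilon^{-3})$ | [19] |
| Assumption 1.1, arbitrary DGFs | $\varepsilon$-NS | $\Theta(L^3\Delta\Omega\,\varepsilon^{-4})$ | Theorems 4.1, 5.1 |
| Assumption 1.2 | Bregman residual | $O(L\Delta\varepsilon^{-2})$ | [2] |
| Assumption 1.2 | $(\delta,\varepsilon)$-NS, $\delta$ fixed | $2^{\pm O(n)}(L/\varepsilon)^{(n-2)/2}$ | Theorems 6.1, 6.2 |
| Assumption 1.2 | $\varepsilon$-KKT | $nL\Delta\varepsilon^{-2}$, up to a factor $O(\ln n)$ | Theorems 7.1, 7.2 |

### 1.6. Organization.

Sections 2 and 3 collect the tools. Sections 4 and 5 treat Assumption 1.1, and Sections 6 and 7 treat Assumption 1.2. Section 8 lists the remaining questions. Derivative estimates are in the appendices.

## 2. Preliminaries.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,1/3]$, $\theta=1$ on $[2/3,\infty)$, and $\theta'\le6$.

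Suppose that $r$ is the indicator of $\mathcal X$ and $f$ is differentiable at $z$. By the convex sum rule, $z$ is $\varepsilon$-AS if and only if
$$\langle\nabla f(z),x-z\rangle\ge-\varepsilon\|x-z\|\qquad\forall\,x\in\mathcal X.\tag{2.1}$$

Let $\mathsf{KL}(x',x):=\sum_ix_i'\ln(x_i'/x_i)$. Assumption 1.2 gives, for $x,x'\in\mathcal S_n$ with $x>0$,
$$|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le L\,\mathsf{KL}(x',x).\tag{2.2}$$
For a $C^2$ function $f$, the convexity conditions in Assumption 1.2 follow from
$$|\langle\nabla^2f(x)h,h\rangle|\le L\textstyle\sum_ih_i^2/x_i\qquad\text{for all }h\text{ and all positive }x\in\mathcal S_n.\tag{2.3}$$
Finally, with square roots taken coordinatewise, all $x,x'\in\mathcal S_n$ satisfy
$$\|\sqrt x-\sqrt{x'}\|_2^2\le\|x-x'\|_1\le2\|\sqrt x-\sqrt{x'}\|_2.\tag{2.4}$$

## 3. Important lemmas.

The first lemma certifies near-stationarity without using a DGF.

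**Lemma 3.1.** *Let $\bar x\in\mathcal X$ satisfy $q(\bar x)\le q(x)+12L\|x-\bar x\|^2+25\eta$ for all $x\in\mathcal X$. Under Assumption 1.1, $\bar x$ is $\varepsilon$-NS with $\varepsilon=130\sqrt{L\eta}$.*

*Proof.* Let $z$ minimize $q+13L\|\cdot-\bar x\|^2$. Comparing $z$ with $\bar x$ gives $\|z-\bar x\|\le5\sqrt{\eta/L}\le\varepsilon/L$.

By Danskin's theorem [19, Lemmas 3.1 and 3.2], the directional derivative $f'(z;\cdot)$ exists and is the support function of $\partial f(z)$. Optimality along segments from $z$ shows that $z$ minimizes the convex function
$$x\mapsto f'(z;x-z)+r(x)+13L\|x-\bar x\|^2.$$
The convex sum rule gives an element of $\partial f(z)+\partial r(z)\subseteq\partial q(z)$ with norm at most $26L\|z-\bar x\|\le\varepsilon$. ∎

The second lemma makes a chain insensitive to small coordinates while nearly preserving its Hessian bounds in every norm. Let $P_i$ set the coordinates $i+1,\dots,m$ of a vector in $\mathbb R^m$ to zero.

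**Lemma 3.2.** *Let $F\in C^\infty(\mathbb R^m)$ satisfy, for $1\le i<m$,*
$$z_i=\dots=z_m=0\ \Longrightarrow\ \partial_{i+1}F(z)=0.\tag{3.1}$$
*Let $\mathcal B$ be a compact box centered at the origin, and let $\alpha>0$. There are $\eta\in(0,1/4]$ and $\widetilde F\in C^\infty(\mathbb R^m)$ such that:*

*(a) $|\widetilde F-F|\le\alpha$ and $\|\nabla\widetilde F-\nabla F\|_2\le\alpha$ on $\mathcal B$;*

*(b) at each $z\in\mathcal B$, $\nabla^2\widetilde F(z)$ is within $\alpha$ in spectral norm of a convex combination of the matrices $\nabla^2(F\circ P_i)(z)$;*

*(c) for each $i$, $\widetilde F=\widetilde F\circ P_i$ on the open set $\{z:|z_j|<\eta\ \ \forall j\ge i\}$.*

*Proof.* See Appendix A. ∎

## 4. A restarted method for arbitrary DGFs.

We regularize with the squared norm, and use the DGFs only inside the subproblem solver. The subproblems need not be convex, because a squared norm need not be strongly convex. It will suffice to solve them up to a constant factor in the regularization weight.

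For $z=(x,y)$, put
$$\|z\|^2:=\|x\|^2+\|y\|^2,\qquad\omega(z):=\omega_{\mathcal X}(x)+\omega_{\mathcal Y}(y),\qquad\zeta(z):=r(x)+g(y).$$
Let $j(u)$ be any subgradient of $\|\cdot\|^2$ at $u$, so that $\|j(u)\|_*=2\|u\|$.

> **Algorithm 1.** Set $\eta:=\varepsilon^2/(130^2L)$ and $T:=\lceil400L\Omega/\eta\rceil$. For $k=1,2,\dots$:
>
> 1. Define $G(z):=(\nabla_x\Phi(z)+5Lj(x-x_k),\,-\nabla_y\Phi(z))$ and $\psi_0:=400L\omega$.
> 2. For $t=1,\dots,T$, with all minima taken over $\mathcal X\times\mathcal Y$, set
> $$w_t:=\arg\min\psi_{t-1},\qquad z_t=(u_t,y_t):=\arg\min\{\psi_{t-1}+\langle G(w_t),\cdot\rangle+\zeta\},$$
> $$\psi_t:=\psi_{t-1}+\langle G(z_t),\cdot\rangle+\zeta.$$
> 3. Set $x_{k+1}:=T^{-1}\sum_tu_t$. If $L\|x_{k+1}-x_k\|^2\le2\eta$, return $x_{k+1}$.

Each minimization splits into two Bregman proximal projections for the given DGFs. For the entropy on the simplex, with $r$ the indicator, the primal one is a softmax.

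**Lemma 4.1.** *For all $k$ and all $x\in\mathcal X$,*
$$q(x_{k+1})+L\|x_{k+1}-x_k\|^2\le q(x)+6L\|x-x_k\|^2+\eta.\tag{4.1}$$

*Proof.* Put $\rho_t:=\|u_t-x_k\|$, $d_t:=\|z_t-w_t\|$ and $E_t:=G(z_t)-G(w_t)$. Then
$$\|E_t\|_*\le2Ld_t+10L(2\rho_t+d_t)=12Ld_t+20L\rho_t.$$
The functions minimized by $z_t$ and $w_t$ are $400L$-strongly convex. Therefore
$$\begin{aligned}\min\psi_t&\ge\psi_{t-1}(z_t)+\langle G(z_t),z_t\rangle+\zeta(z_t)-\frac{\|E_t\|_*^2}{800L}\\&\ge\min\psi_{t-1}+200Ld_t^2+\langle G(z_t),z_t\rangle+\zeta(z_t)-Ld_t^2-L\rho_t^2.\end{aligned}$$
Summing over $t$, we obtain for every $z=(x,y)\in\mathcal X\times\mathcal Y$
$$\frac1T\sum_t\big[\langle G(z_t),z_t-z\rangle+\zeta(z_t)-\zeta(z)-L\rho_t^2\big]\le\eta.$$
By smoothness in $x$, concavity in $y$, and the inequality $\frac12\|x-u_t\|^2\le\rho_t^2+\|x-x_k\|^2$,
$$\langle G(z_t),z_t-z\rangle\ge\Phi(u_t,y)-\Phi(x,y_t)+4L\rho_t^2-6L\|x-x_k\|^2.$$
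Since $\Phi(x,y_t)-g(y_t)+r(x)\le q(x)$, it follows that
$$\frac1T\sum_t\big[\Phi(u_t,y)-g(y)+r(u_t)+3L\rho_t^2\big]\le q(x)+6L\|x-x_k\|^2+\eta.$$
Now $\|x_{k+1}-x_k\|^2\le T^{-1}\sum_t\rho_t^2$. Expanding $\Phi(\cdot,y)$ around $x_{k+1}$ therefore gives
$$\Phi(x_{k+1},y)\le\frac1T\sum_t\Big[\Phi(u_t,y)+\frac L2\|u_t-x_{k+1}\|^2\Big]\le\frac1T\sum_t\big[\Phi(u_t,y)+2L\rho_t^2\big].$$
Using the convexity of $r$ and maximizing over $y$ yields (4.1). ∎

**Theorem 4.1.** *Under Assumption 1.1, for any norms and any DGFs, Algorithm 1 returns an $\varepsilon$-NS point after*
$$O\big((1+L\Delta\varepsilon^{-2})(1+L^2\Omega\varepsilon^{-2})\big)$$
*queries.*

*Proof.* Taking $x=x_k$ in (4.1) shows that every non-final iteration decreases $q$ by at least $\eta$. So there are at most $1+\Delta/\eta$ iterations, each with $2T$ queries. At the final one, (4.1) and the stopping rule give
$$q(x_{k+1})\le q(x)+12L\|x-x_{k+1}\|^2+23\eta\qquad\forall\,x\in\mathcal X.$$
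Lemma 3.1 completes the proof. ∎

## 5. A matching lower bound.

**Theorem 5.1.** *Let $\Delta\le L\Omega$ and $\varepsilon\le c\sqrt{L\Delta}$. There are a primal norm, sets $\mathcal X,\mathcal Y$ and DGFs of total range at most $\Omega$ for which finding an $\varepsilon$-NS point under Assumption 1.1 needs $cL^3\Delta\Omega\varepsilon^{-4}$ queries. The dual space is Euclidean, $\mathcal Y$ is a ball, $g=0$, and $r$ is the indicator of $\mathcal X$.*

We build $K$ stages with about $2M$ coordinates each. In our norm, raising all the primal coordinates of a stage from zero to one is a move of length $O(1)$. Its Euclidean length is about $\sqrt M$, and this discrepancy produces the extra power of $\varepsilon^{-1}$.

### 5.1. The chain.

Fix integers $M\ge K\ge1$ and put $m:=K(2M+2)$. List the coordinates of $\mathbb R^m$ stage by stage, with stage $k$ ordered as
$$w_{k,0},\ y_{k,1},\ w_{k,1},\ \dots,\ y_{k,M},\ w_{k,M},\ s_k.$$
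The coordinates $w$ and $s$ are primal, and the coordinates $y$ are dual. Set
$$s_0:=1,\qquad s_{K+1}:=0,\qquad t_k:=\theta(s_{k-1})(1-\theta(s_k)).\tag{5.1}$$
Thus $t_k=1$ when stage $k-1$ is finished and stage $k$ is not. With $(Dw)_{k,j}:=w_{k,j-1}-w_{k,j}$, define
$$F:=\langle y,Dw\rangle-W,\qquad W:=\sum_{k=1}^K\Big[t_k\big(w_{k,0}+\theta(w_{k,M})s_k\big)+30s_k^2+\theta(s_k)s_{k-1}\Big].$$
Since $\theta(0)=\theta'(0)=0$, the function $F$ satisfies (3.1). Let $\widetilde F$ and $\eta$ come from Lemma 3.2 with $\alpha:=1/(40(M+1))$. Here $\mathcal B$ is the box in which primal coordinates are bounded by $1$ and dual ones by $\sqrt M$.

### 5.2. The geometry.

Define a norm $|\cdot|$ on the primal coordinates through its dual norm,
$$|\xi|_*:=\max\Big\{\|\xi\|_2,\ \Big(\sum_k\max_{0\le a\le b\le M}\Big(\sum_{j=a}^b\xi_{k,j}\Big)^2\Big)^{1/2}\Big\},$$
where $\xi_{k,j}$ is the component paired with $w_{k,j}$. This norm has the following properties.

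- **(N1)** $\|\xi\|_2\le|\xi|_*\le\sqrt{M+1}\,\|\xi\|_2$.
- **(N2)** The truncations $P_i$ do not increase $|\cdot|_*$, and hence do not increase $|\cdot|$.
- **(N3)** $|D^\top y|_*\le2\|y\|_2$, because the interval sums telescope.
- **(N4)** If $\xi$ is supported on the coordinates $s_k,w_{k,0},w_{k,M}$, $k\le K$, then $|\xi|_*\le\sqrt2\|\xi\|_2$.
- **(N5)** Each coordinate of $x$ is at most $|x|$ in absolute value. The indicator vector $\mathbf 1_k$ of $w_{k,0},\dots,w_{k,M}$ has $|\mathbf 1_k|\le1$.

We next hide the chain in a tree. For a large integer $N$, take one ambient coordinate for each nonempty word of length at most $m$ over the alphabet $\{1,\dots,N\}$. The words of length $i$ form *level $i$*, which has the type ($w$, $s$ or $y$) of the $i$-th chain coordinate. For a word $\pi$ of length $m$, let $R_\pi$ extract the coordinates at its prefixes. We use the same symbol on the primal and dual parts.

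The dual space has the Euclidean norm. The primal norm is defined by
$$\|\xi\|_*:=\max\big\{\|\xi\|_2,\ \max_\pi|R_\pi\xi|_*\big\}.$$
Each $R_{\pi'}R_\pi^\top$ is a truncation or zero. So (N1), (N2) and duality give
$$\|R_\pi^\top\xi\|_*=|\xi|_*,\quad|R_\pi x|\le\|x\|,\quad\|R_\pi^\top u\|\le|u|,\quad\|x\|\le\|x\|_2\le\sqrt{M+1}\,\|x\|.\tag{5.2}$$

Let $\mathcal X$ consist of the primal vectors whose $w$-part has norm $\|\cdot\|$ at most one, and whose $s$-levels are each nonnegative with Euclidean norm at most one. Let $\mathcal Y$ be the ball of radius $\sqrt M$ about the origin. By (5.2), $\frac12\|\cdot\|_2^2$ is a DGF on both sets, and
$$\|(x,y)\|_2^2\le2M+K+1\le4M\qquad\text{on }\mathcal X\times\mathcal Y.\tag{5.3}$$
None of these data depend on the hidden word. The hard instances are
$$\Phi_\pi(x,y):=\widetilde F(R_\pi(x,y))-\alpha\|y\|_2^2,\qquad x_1:=0.$$

**Lemma 5.1.** *The function $\Phi_\pi$ is strongly concave in $y$ and satisfies Assumption 1.1 with an absolute constant $L_0\ge1$. Moreover, $q(0)-q^*\le34K$.*

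*Proof.* By (N5) and (5.2), $R_\pi$ maps $\mathcal X\times\mathcal Y$ into $\mathcal B$. There the Hessian of $W$ has bounded entries and $O(1)$ nonzero entries per row, and it involves only the coordinates in (N4). By (N3) and (N4), the $xx$- and $xy$-blocks of $\nabla^2F$ have operator norms at most $C$ with respect to $|\cdot|$ and $\|\cdot\|_2$. The $yy$-block is zero.

By (N2), the same holds for every $F\circ P_i$. By (N1), the error in Lemma 3.2(b) adds at most $(M+1)\alpha\le1$ to these norms. This and (5.2) prove smoothness. The term $-\alpha\|y\|_2^2$ gives strong concavity. Finally, $q(0)\le\alpha$ and $q(x)\ge\Phi_\pi(x,0)\ge-33K-\alpha$. ∎

**Lemma 5.2.** *No point $z\in\mathcal X$ with hidden coordinate $s_K<1/3$ is $(1/20)$-AS.*

*Proof.* Suppose $z$ is such a point. The dual maximizer is unique, so $f$ is differentiable at $z$. Write $(w,s,y)$ for the hidden coordinates of $z$ and of this maximizer. By (2.1) and Lemma 3.2(a),
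$$\langle\nabla_{(w,s)}F,R_\pi(x-z)\rangle\ge-3/20\qquad\text{for }x\in\mathcal X\text{ with }\|x-z\|\le2.\tag{5.4}$$

Differentiating $t_k$ and $t_{k+1}$ contributes at least $-3\theta'(s_k)\ge-54s_k$ to $\partial W/\partial s_k$. Hence
$$\partial W/\partial s_k\ge s_k+\theta(s_{k+1})+t_k\theta(w_{k,M}).$$
Let $x$ be obtained from $z$ by replacing the level of $s_k$ with the unit vector at the hidden node. Then (5.4) gives
$$(1-s_k)\big(s_k+\theta(s_{k+1})+t_k\theta(w_{k,M})\big)\le3/20.\tag{5.5}$$
So no $s_k$ lies in $[1/3,2/3]$, and $s_k<1/3$ implies $s_{k+1}<1/3$. Since $s_0=1$ and $s_K<1/3$, exactly one index $k$ has $t_k=1$, and all other $t_l$ vanish. For this index, $s_k<1/3$.

On $\mathcal Y$, the function $\Phi_\pi(z,\cdot)$ differs from its unperturbed affine version by at most $(M+1)\alpha=1/40$. Its maximizer therefore satisfies
$$\langle y,Dw\rangle\ge\sqrt M\,\|Dw\|_2-1/20\ge w_{k,0}-w_{k,M}-1/20.$$
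Now replace the $w$-part of $z$ with $R_\pi^\top\mathbf 1_k$, which is feasible by (N5) and (5.2). Since $D\mathbf 1_k=0$, inequality (5.4) gives
$$\langle y,Dw\rangle+(1-w_{k,0})+\theta'(w_{k,M})s_k(1-w_{k,M})\le3/20.$$
The last term on the left is nonnegative, so $w_{k,M}\ge4/5$. Then $t_k\theta(w_{k,M})=1$, which contradicts (5.5). ∎

### 5.3. Proof of Theorem 5.1.

Choose $\pi$ uniformly and fix the random seed of an algorithm with at most $m-1$ queries. Pad its run to $m-1$ queries, and treat its output as query $m$.

Consider a simulated run in which query $i$ is answered with $\widetilde F\circ P_i$ in place of $\widetilde F$. In this run, query $i$ depends only on $\pi_1,\dots,\pi_{i-1}$. For $l\ge i$, condition on $\pi_1,\dots,\pi_{l-1}$. By (5.3), hidden coordinate $l$ of query $i$ has absolute value at least $\eta$ with probability at most $4M/(N\eta^2)$.

Take $N\ge12Mm^2/\eta^2$. With probability at least $2/3$, none of these events occurs. By Lemma 3.2(c), the simulated run is then the true run, and its output has $s_K<1/4$. By (N5) and Lemma 5.2, this output is not $(1/20,1/20)$-NS. Averaging over the seed, we find a fixed $\pi$ on which the algorithm succeeds with probability at most $1/3$.

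It remains to rescale. Put $\lambda:=20L_0\varepsilon/L$, multiply both sets by $\lambda$, and use $(L\lambda^2/L_0)\Phi_\pi(\cdot/\lambda)$. The $\varepsilon$-NS points of this instance correspond to $(1/20,1/20)$-NS points of the unscaled one. Choose
$$K:=\lfloor\Delta/(34L\lambda^2)\rfloor,\qquad M:=\lfloor\Omega/(34\lambda^2)\rfloor.$$
The hypotheses give $1\le K\le M$. The initial gap is at most $\Delta$, and the total range of the DGFs is at most $2M\lambda^2\le\Omega$. Finally, $m\ge cL^3\Delta\Omega\varepsilon^{-4}$. ∎

**Remark 5.1.** The primal DGF here is quadratic, with $\beta_{\mathcal X}\le M+1=O(L^2\Omega\varepsilon^{-2})$. So even within the setting of [19], a bound $\widetilde O(\beta_{\mathcal X}^a\varepsilon^{-3})$ requires $a\ge1/2$.

## 6. Near-stationary points under entropic smoothness.

### 6.1. Grid search.

**Theorem 6.1.** *Under Assumption 1.2, for $n\ge3$, $\delta\le1$ and $\varepsilon\le L$, a $(\delta,\varepsilon)$-NS point can be found with $(C/\delta)^n(L/\varepsilon)^{(n-2)/2}$ non-adaptive queries.*

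*Proof.* Put $R:=\delta/3$ and $\rho:=(R/7)\sqrt{\varepsilon/L}$. Let $\mathcal N$ be an $(R/2)$-net of $\{\sqrt x:x\in\mathcal S_n\}$ in the Euclidean norm, with at most $(5/R)^n$ points. Define the nonempty set
$$\Sigma:=\{x\in\mathcal S_n:\|\sqrt x-a\|_2=R\text{ for some }a\in\mathcal N\}.$$

Partition $\mathbb R^n$ into the grid translates of $[0,\rho/\sqrt n)^n$. For each $a\in\mathcal N$, the corresponding part of $\sqrt\Sigma$ lies in an $(n-2)$-dimensional sphere of radius at most $R$. It is therefore covered by $C^n(R/\rho)^{n-2}$ balls of radius $\rho$. By volume comparison, each ball meets at most $C^n$ cubes. So the number of cubes meeting $\sqrt\Sigma$ obeys the claimed bound.

For each such cube, with upper corner $v$, query the point $\bar v:=(v_i^2/\|v\|_2^2)_i$. If $\sqrt x$ lies in this cube, then $\ln t\le t-1$ gives
$$\mathsf{KL}(x,\bar v)\le\sum_i(x_i-v_i^2)^2/v_i^2\le4\|v-\sqrt x\|_2^2\le4\rho^2.$$
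By (2.2), we now know $f$ on $\Sigma$ to accuracy $4L\rho^2$. We can thus return $\hat x\in\Sigma$ with $f(\hat x)\le\min_\Sigma f+9L\rho^2$.

Choose $a\in\mathcal N$ within $R/2$ of $\sqrt{\hat x}$. Let $z$ minimize $f+\varepsilon\|\cdot-\hat x\|_1$ over $\{x\in\mathcal S_n:\|\sqrt x-a\|_2\le R\}$. If $\|\sqrt z-a\|_2=R$, then (2.4) gives
$$f(z)+\varepsilon\|z-\hat x\|_1\ge f(\hat x)-9L\rho^2+\varepsilon R^2/4>f(\hat x),$$
which is impossible. Hence $z$ is a local minimizer of this function on $\mathcal S_n$, and so it satisfies (2.1). By (2.4), $\|z-\hat x\|_1\le3R=\delta$. ∎

### 6.2. Grid search is essentially optimal.

**Theorem 6.2.** *Let $n\ge3$, $\delta\le1/400$ and $\varepsilon\le cL$. Under Assumption 1.2, finding a $(\delta,\varepsilon)$-NS point needs $(cL/\varepsilon)^{(n-2)/2}$ queries. This holds even if $\|\nabla f\|_\infty\le L$ and $\Delta=80\varepsilon$.*

The entropy permits curvature of order $1/s$ at distance $s$ from a vertex. A narrow cone of descent can therefore extend arbitrarily close to the vertex, and widen only at a scale that the algorithm never examines.

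For $x\in\mathcal S_n$, put $s:=\sum_{i<n}x_i$ and, if $s>0$, put $p:=(x_1,\dots,x_{n-1})/s$. For a positive vector $a\in\mathcal S_{n-1}$, define
$$V(p):=\sum_{i<n}\frac{(p_i-a_i)^2}{p_i+a_i}.$$
This function is convex, vanishes at $a$, and satisfies $\|\sqrt p-\sqrt a\|_2^2\le V(p)\le2$.

Fix a nondecreasing $C^\infty$ function $b$ with $b=-1$ on $(-\infty,1/2]$, $b=1$ on $[1,\infty)$, and $b'\ge1$ wherever $|b|\le1/2$. Given $w,s_0\in(0,1)$, let $\mu$ be nondecreasing and $C^\infty$, zero near $0$, equal to $w^{-2}$ on $[s_0,\infty)$, and such that
$$|s\mu'(s)|\le1+\mu(s),\qquad|s^2\mu''(s)|\le1+\mu(s).\tag{6.1}$$
One choice is $\ln(1+\mu(s))=\ln(1+w^{-2})\,\theta(1+\vartheta\ln(s/s_0))$ with $\vartheta>0$ small. Define
$$f_a(x):=40\varepsilon\,s\,b(A),\qquad A:=\mu(s)V(p).$$
Near $s=0$ this equals $-40\varepsilon s$, so $f_a$ extends to a $C^\infty$ function near $\mathcal S_n$. Also $|f_a|\le40\varepsilon$ on $\mathcal S_n$.

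**Lemma 6.1.** *If $w^2=C_0\varepsilon/L$ for a suitable absolute constant $C_0$, then $f_a$ satisfies (2.3) and $\|\nabla f_a\|_\infty\le L$ on $\mathcal S_n$.*

*Proof.* See Appendix B. ∎

**Lemma 6.2.** *Every $\varepsilon$-AS point of $f_a$ has $s=1$ and $V(p)<w^2$.*

*Proof.* The vertex $s=0$ violates (2.1), so let $s>0$. Moving to $(sa,1-s)$ is a feasible displacement of length at most $2s$. By the convexity of $V$, the derivative along it is at most $-40\varepsilon s\,b'(A)A$. Thus (2.1) gives $b'(A)A\le1/20$.

Since $b'$ vanishes outside $[1/2,1]$, we get $b'(A)\le1/10$, and hence $|b(A)|>1/2$. The derivative in the direction $(p,-1)$, which has norm $2$, is
$$40\varepsilon\big(b(A)+b'(A)s\mu'V\big),\qquad\text{where}\quad0\le b'(A)s\mu'V\le b'(A)(V+A)\le3/10.$$
If $b(A)>1/2$, decreasing $s$ violates (2.1). So $b(A)<-1/2$, and increasing $s$ violates (2.1) unless $s=1$. In that case $A<1$ means $V<w^2$. ∎

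*Proof of Theorem 6.2.* Take $w$ as in Lemma 6.1. For $c$ small we have $w\le1/80$. Let $a_i:=\xi_i^2$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{n-1}$.

Surface area is monotone under inclusion of convex bodies. So a ball of radius $t$ contains at most a fraction $t^{n-2}$ of this sphere. A union bound over sign patterns gives
$$\Pr\big(\|\sqrt a-v\|_2\le t\big)\le2^{n-1}t^{n-2}\le(4t)^{n-2}\qquad\forall\,v\in\mathbb R^{n-1}.\tag{6.2}$$

Run a given $T$-query algorithm against a reference oracle. This oracle answers according to $40\varepsilon s$ when $s>0$, and according to $-40\varepsilon s$ at the vertex $s=0$. Choose $s_0$ so small that, with probability at least $23/24$, no query has $0<s\le s_0$.

The reference run is independent of $a$. A query with $s=0$, or with $s>s_0$ and $V(p)>w^2$, receives the same answer from $f_a$ as from the reference oracle. By (6.2), the two runs differ with probability at most $1/24+T(4w)^{n-2}$.

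Suppose that the reference output $\hat x$ is $(\delta,\varepsilon)$-NS for $f_a$. By Lemma 6.2 and (2.4), $\sqrt a$ is then within $\sqrt\delta+w\le1/16$ of $(\sqrt{\hat x_i})_{i<n}$. By (6.2), this has probability at most $1/4$.

The success probability, averaged over $a$, is therefore at most $1/3$ whenever $T\le(4w)^{-(n-2)}/24$. ∎

## 7. KKT points under entropic smoothness.

### 7.1. A barrier method.

Let $\Lambda(x):=-\sum_i\ln x_i$ and $\mu:=\varepsilon/(8n)$.

> **Algorithm 2.** Start at the barycenter. While $\mathsf{gap}(x)>\varepsilon$, replace $x$ with
> $$x^+:=\arg\min_{u\in\mathcal S_n}\ \langle\nabla f(x),u\rangle+\mu\Lambda(u)+2L\,\mathsf{KL}(u,x).$$

**Theorem 7.1.** *Under Assumption 1.2, for $\varepsilon\le L$, Algorithm 2 finds an $\varepsilon$-KKT point with at most $1+128nL\Delta\varepsilon^{-2}$ queries.*

*Proof.* All iterates are positive. With $l_i:=\ln(x_i^+/x_i)$, optimality gives a multiplier $\lambda$ such that
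$$\partial_if(x)=\lambda+\mu/x_i^+-2Ll_i\qquad\forall\,i.\tag{7.1}$$
By (2.2) and (7.1), the step decreases $f+\mu\Lambda$ by at least
$$E:=\mu\sum_i(e^{-l_i}-1+l_i)+L\sum_i(x_i^+-x_i)l_i.$$
All summands are nonnegative, and the second sum equals $\mathsf{KL}(x^+,x)+\mathsf{KL}(x,x^+)$.

Suppose $E\le\mu\varepsilon/(16L)$. Since $t\le2+2(t-1-\ln t)$ for $t>0$,
$$\langle\nabla f(x),x\rangle-\lambda=\mu\sum_ie^{-l_i}+2L\,\mathsf{KL}(x,x^+)\le2\mu n+2E\le\varepsilon/2.$$
If $\lambda-\partial_if(x)>\varepsilon/2$ for some $i$, then (7.1) gives both $l_i>\varepsilon/(4L)$ and $Lx_i^+l_i>\mu/2$. This implies
$$E\ge Lx_i^+l_i(1-e^{-l_i})>\mu\varepsilon/(16L),$$
a contradiction. Hence $\mathsf{gap}(x)\le\varepsilon$.

Every step that is taken thus decreases $f+\mu\Lambda$ by more than $\varepsilon^2/(128nL)$. The barycenter minimizes $\Lambda$, so the total decrease is at most $\Delta$. ∎

### 7.2. The factor $n$ is necessary.

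**Theorem 7.2.** *Let $\Delta\le L$, $\varepsilon\le c\Delta$ and $n/\ln n\ge C(L/\varepsilon)^2$. Under Assumption 1.2, finding an $\varepsilon$-KKT point needs $cnL\Delta/(\varepsilon^2\ln n)$ queries.*

This bound exceeds the dimension, so coordinates must be reused. We make the algorithm traverse one set of coordinates $K$ times, each time in a new hidden order. A second set records the completed passes.

Put
$$\tau:=1/120,\qquad N:=\lfloor(n-1)/2\rfloor,\qquad B:=\lceil500\ln n\rceil,\qquad J:=\lfloor\tau N/B\rfloor.$$
Let $\alpha\in(0,1/4]$ and the integer $K\ge1$ satisfy
$$K\alpha^2\le1/4,\qquad N\ge100B/\alpha^2.\tag{7.2}$$
The coordinates $i\le N$ form the *register*, and the coordinates $N<i\le2N$ form the *counter*. The others, which include coordinate $n$, are unused. Rescale by
$$z_i:=(8Nx_i-1)/\alpha\ \text{ in the register},\qquad z_i:=\tau+Bx_i/\alpha^2\ \text{ in the counter}.$$

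Fix two $C^\infty$ functions:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $\psi(z)=z$ on $[\tau,1-\tau]$.
- $U$ is convex, with $U(0)=0$, $U'=-1$ on $(-\infty,\tau]$, and $U'=1$ on $[2\tau,\infty)$.

For each $k\le K$, draw a uniformly random sequence of disjoint $B$-subsets $I_{k,1},\dots,I_{k,J}$ of the register. Also draw such a sequence $I_1,\dots,I_K$ in the counter. These $K+1$ sequences are independent.

Let $m_{k,j}$, $s_k$ and $u$ be the averages of $\psi(z_i)$ over $I_{k,j}$, over $I_k$, and over the whole register. Put $m_{k,0}:=1$. Define $s_0$, $s_{K+1}$ and $t_k$ by (5.1), and let
$$Q_k:=\frac1J\sum_{j=1}^J\theta(m_{k,j-1})\,m_{k,j},\qquad G_k:=Q_k+\theta(Q_k)s_k,$$
$$H:=\big(1-\theta(10u)\big)\Big(1-\theta\big(\tfrac13\textstyle\sum_kt_k\big)\Big).$$
The function $Q_k$ rewards progress in pass $k$. The factor $H$ removes the rewards if too many register coordinates are raised or too many passes are active. For a large absolute constant $C_1$, set
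$$F:=\frac1N\sum_{i\le N}U(z_i)-H\sum_{k=1}^Kt_kG_k-\sum_{k=1}^K\big[C_1s_k\theta(2s_k)+\theta(s_k)s_{k-1}\big],\qquad f_0:=\alpha^2F.$$

**Lemma 7.1.** *The function $f_0$ satisfies (2.3) with an absolute constant $L_1$, and $|f_0|\le C(\alpha+K\alpha^2)$ on $\mathcal S_n$.*

*Proof.* See Appendix C. ∎

**Lemma 7.2.** *If $s_K<1/3$, then the gap of $f_0$ exceeds $\tau\alpha$.*

*Proof.* Suppose that the gap is at most $\tau\alpha$. A partial derivative can be negative only if $z_i<1$ and $i$ lies in the register or in some $I_k$. Such coordinates have total mass at most $1/4+K\alpha^2\le1/2$. Also $\partial_nf_0=0$. Since the gap equals $\sum_ix_i(\partial_if_0-\min_j\partial_jf_0)$, we obtain
$$\min_i\partial_if_0\ge-2\tau\alpha,\qquad\sum_ix_i\max\{\partial_if_0,0\}\le\tau\alpha.\tag{7.3}$$

*The counter.* Regard $s_1,\dots,s_K$ as independent variables of $F$. Differentiating $H$ and the $t_l$ contributes at most $C\theta'(s_k)$ to $\partial F/\partial s_k$. On $[1/3,2/3]$, the derivative of $s\theta(2s)$ equals one. So for $C_1$ large enough,
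$$\partial F/\partial s_k\le-\mathbf 1\{s_k\in[1/3,2/3]\}-\theta(s_{k+1})-Ht_k\theta(Q_k).\tag{7.4}$$
If $s_k\le2/3$, then some $i\in I_k$ has $\psi'(z_i)=1$, and for this index $\partial_if_0=\partial F/\partial s_k$. By (7.3),
$$s_k\le2/3\ \Longrightarrow\ \partial F/\partial s_k>-1.\tag{7.5}$$
Hence no $s_k$ lies in $[1/3,2/3]$, and $s_k<1/3$ implies $s_{k+1}<1/3$. Exactly one index $k$ has $t_k=1$, all other $t_l$ vanish, and $s_k<1/3$. Fix this $k$.

*The register.* For $i\le N$ we have $\partial_if_0=8\alpha N\,\partial F/\partial z_i$. Suppose that $i$ lies outside the blocks of pass $k$ and that $z_i\ge2\tau$. Since $H$ is nonincreasing in $z_i$, we have $\partial_if_0\ge8\alpha$. Also $x_i\ge1/(8N)$. By (7.3), there are at most $\tau N$ such indices.

The blocks of pass $k$ contain at most $\tau N$ indices. Therefore $u\le4\tau=1/30$, so $H=1$ and $\partial H/\partial z_i=0$. Since $G_k$ is nondecreasing in $Q_k$ with slope at least one, and $Q_k$ is nondecreasing in $z_i$,
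$$\partial_if_0\le8\alpha\big(U'(z_i)-N\,\partial Q_k/\partial z_i\big)\le8\alpha U'(z_i).$$
By (7.3), every register coordinate has $z_i>\tau$.

Suppose that $m_{k,j}<2/3$ for some $j$, and take the first such $j$. Some $i\in I_{k,j}$ has $\psi'(z_i)=1$. Thus $N\,\partial Q_k/\partial z_i\ge N/(JB)\ge120$, which contradicts (7.3). Hence all $m_{k,j}\ge2/3$, and so $\theta(Q_k)=1$. Now (7.4) contradicts (7.5). ∎

*Proof of Theorem 7.2.* Put $J':=\lfloor J/4\rfloor$, and fix the seed of an algorithm with fewer than $KJ'$ queries. Pad its run to $KJ'-1$ queries and treat its output as one more. Label the queries by pairs $(k,j)$ with $k\le K$ and $j\le J'$, in lexicographic order.

Before query $(k,j)$, reveal all blocks of the passes $l<k$, the counter blocks $I_l$ with $l<k$, and $I_{k,1},\dots,I_{k,j-1}$. Call the query *regular* if both of the following hold:

- $s_l<1/6$ for all $l\ge k$;
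- either $u>1/15$, or $m_{k,j'}<1/3$ for all $j'\ge j$.

Near a regular query, $t_l=0$ for $l>k$ and $t_k=\theta(s_{k-1})$. The terms of the last sum in $F$ with index at least $k$ vanish. If $u>1/15$, then $H=0$ nearby. Otherwise $Q_k$ involves only the first $j$ blocks of pass $k$, and $Q_k\le1/4$ gives $G_k=Q_k$. In both cases the answer is determined by the revealed blocks and $I_{k,j}$.

Simulate the algorithm by always answering with these reduced formulas. Each simulated query is then a function of the blocks revealed before it. Conditionally on those blocks, every unrevealed block in the definition of regularity is a uniform $B$-subset of the indices not yet used by its sequence.

We bound the mean of $\psi(z_i)$ over those indices. In the counter, (7.2) shows that at least $N/2$ indices remain, and $\psi(z_i)\le\tau+2Bx_i/\alpha^2$. The mean is thus at most $\tau+4B/(\alpha^2N)\le1/10$. In the register, if $u\le1/15$, the mean is at most $u/(1-\tau)\le1/10$.

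By Hoeffding's inequality for sampling without replacement [7], an average of $B$ sampled values in $[0,1]$ exceeds its mean by $1/15$ or more with probability at most $e^{-2B/225}\le n^{-4}$. There are at most $n^3$ pairs of a query and a relevant block. So with probability at least $2/3$, every query is regular. The simulated run is then the true run, and by Lemma 7.2 its output has gap greater than $\tau\alpha$. Averaging over the seed gives a fixed hard instance.

Finally, take
$$f:=(L/L_1)f_0,\qquad\alpha:=L_1\varepsilon/(\tau L),\qquad K:=\lfloor c\Delta/(L\alpha^2)\rfloor.$$
The hypotheses ensure $\alpha\le1/4$, $K\ge1$ and (7.2). By Lemma 7.1, the range of $f$ is at most $\Delta$. The number of queries needed is $KJ'\ge cnL\Delta/(\varepsilon^2\ln n)$. ∎

**Remark 7.1.** The hard instances in Theorems 6.2 and 7.2 satisfy (2.3). Both lower bounds therefore hold for smoothness relative to any kernel whose Hessian dominates $\mathrm{diag}(1/x_i)$ on the simplex. The Burg and Fermi–Dirac entropies are examples.

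## 8. Conclusion and future work.

Without a smooth DGF, the cost of stationarity depends on how the smoothness of the objective is measured. Smoothness in norm keeps near-stationarity dimension-free, with optimal exponent four. Entropic smoothness makes it exponentially hard, and makes approximate KKT points cost a factor of the dimension. Three questions remain.

First, Theorem 5.1 is a worst case over geometries. Its norm depends on $\varepsilon$ and its dimension is very large. It does not assert that $\varepsilon^{-4}$ is optimal for a particular familiar norm, and a description of the exponent in terms of the norm would be valuable.

Second, Theorems 7.1 and 7.2 differ by a factor $\ln n$, and the lower bound requires $n/\ln n\ge C(L/\varepsilon)^2$. We have not determined the complexity of KKT points in lower dimension.

Third, Theorems 6.1 and 6.2 match for fixed $\delta$. The optimal dependence on $\delta$, and the base of the factor $2^{O(n)}$, are open.

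## Appendix A. Proof of Lemma 3.2.

Put $E_i:=F\circ P_{i+1}-F\circ P_i$ and $\rho_i^2:=\sum_{j\ge i}z_j^2$. The function $E_i$ vanishes when $z_{i+1}=0$. By (3.1), both $E_i$ and $\nabla E_i$ vanish when $\rho_i=0$. So there is a constant $H$, depending only on $F$ and $\mathcal B$, such that
$$|E_i|\le H\rho_i^2,\qquad\|\nabla E_i\|_2\le H\rho_i\qquad\text{on }\mathcal B.$$

For $\vartheta\in(0,1)$, let $\chi(t):=\theta(1+\vartheta\ln(t/\vartheta))$, extended by zero for $t\le0$. Then $\chi=1$ on $[\vartheta,\infty)$, and $\chi=0$ below $t_0:=\vartheta e^{-1/\vartheta}$. Moreover, $|t\chi'|+|t^2\chi''|\le C\vartheta$. Define
$$\eta:=\sqrt{t_0/(16m)},\qquad\sigma_i:=\sum_{j\ge i}z_j^2\,\theta\big(|z_j|/(3\eta)\big),\qquad\chi_i:=\chi(\sigma_i).$$
We have $\rho_i^2-t_0\le\sigma_i\le\rho_i^2$, $\|\nabla\sigma_i\|_2\le C\rho_i$ and $\|\nabla^2\sigma_i\|_2\le C$. Derivatives of $\chi_i$ vanish unless $\sigma_i\ge t_0$, in which case $\sigma_i\ge\rho_i^2/2$. Hence
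$$\rho_i\|\nabla\chi_i\|_2+\rho_i^2\|\nabla^2\chi_i\|_2\le C\vartheta.$$

With $\chi_0:=1$, and $\chi_m$ redefined as $0$, set
$$\widetilde F:=F\circ P_1+\sum_{i=1}^{m-1}\chi_iE_i=\sum_{i=1}^m(\chi_{i-1}-\chi_i)\,F\circ P_i.$$
The weights $\chi_{i-1}-\chi_i$ are nonnegative and sum to one. In the Hessian of the first expression, the terms containing derivatives of the $\chi_i$ have total norm at most $CmH\vartheta$. This gives (b) for small $\vartheta$.

Next, $\widetilde F-F=\sum_{i<m}(\chi_i-1)E_i$, and the $i$-th term is supported where $\rho_i^2\le2\vartheta$. So the errors in (a) are at most $CmH\sqrt\vartheta$.

Finally, on the set in (c), $\chi_j=0$ for $j\ge i$. For $j<i$, both $\chi_j$ and $E_j$ depend there only on $z_1,\dots,z_i$. This proves (c). ∎

## Appendix B. Proof of Lemma 6.1.

Direct differentiation gives
$$\partial_iV=\frac{(p_i-a_i)(p_i+3a_i)}{(p_i+a_i)^2},\qquad\partial_i^2V=\frac{8a_i^2}{(p_i+a_i)^3}\le\frac2{p_i}.$$
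In particular, $|\partial_iV|\le3$ and $\sum_ip_i(\partial_iV)^2\le9V$.

Let $x>0$, and let dots denote derivatives along a direction $h$. Put $e:=\dot s/s$ and $\nu^2:=s^{-1}\sum_{i<n}h_i^2/x_i$. Then
$$\dot p_i=h_i/s-ep_i,\qquad\ddot p=-2e\dot p,\qquad e^2+\sum_i\dot p_i^2/p_i=\nu^2.$$
It follows that $|\dot V|\le3\sqrt V\nu$ and $|\ddot V|\le C\nu^2$.

Where $A>1$, the function $f_a$ is locally linear. Where $A\le1$, we have $(1+\mu)V\le3$, $\mu\sqrt V\le1/w$ and $1+\mu\le2/w^2$. By (6.1), $|\dot A|\le C\nu/w$ and $|\ddot A|\le C\nu^2/w^2$ there. Therefore
$$|\ddot f_a|=40\varepsilon s\,\big|2eb'\dot A+b''\dot A^2+b'\ddot A\big|\le C\varepsilon w^{-2}\sum_{i<n}h_i^2/x_i.$$
Similarly, for $i<n$,
$$|\partial_if_a|=40\varepsilon\,\big|b+b'\big(s\mu'V+\mu(\partial_iV-\langle p,\nabla V\rangle)\big)\big|\le C\varepsilon w^{-2}.$$
Both claims follow by taking $C_0$ large. ∎

## Appendix C. Proof of Lemma 7.1.

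Since $|U(z)|\le|z|$, the first term of $F$ is at most $9/\alpha$ in absolute value. The others are at most $CK$. This proves the bound on $|f_0|$.

Fix $x>0$ and a direction $h$, and use dots as in Appendix B. Let $\sum'$ denote a sum restricted to indices with $z_i\in[0,1]$. The functions $\psi'$, $\psi''$ and $U''$ vanish at all other indices. Put
$$\nu^2:=\frac1N{\sum_{\text{register}}}'\dot z_i^2+\frac1B{\sum_{\text{counter}}}'\dot z_i^2.$$
The indices in these two sums satisfy $x_i\le1/(4N)$ and $x_i\le\alpha^2/B$, respectively. Hence $\alpha^2\nu^2\le16\sum_ih_i^2/x_i$, and it suffices to prove $|\ddot F|\le C\nu^2$.

Call a function $G$ *tame* at $x$ if $|G|\le C$, $|\dot G|\le C\nu$ and $|\ddot G|\le C\nu^2$. A fixed smooth function of boundedly many tame functions is tame. By the Cauchy–Schwarz inequality, $u$ and each $s_k$ are tame.

For pass $k$, put $\nu_j^2:=B^{-1}\sum'_{i\in I_{k,j}}\dot z_i^2$. Then
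$$|\dot m_{k,j}|\le C\nu_j,\qquad|\ddot m_{k,j}|\le C\nu_j^2,\qquad\sum_j\nu_j^2\le(N/B)\nu^2\le CJ\nu^2.$$
So $Q_k$ is tame, and hence so is $G_k$.

Next put $\sigma_k^2:=B^{-1}\sum'_{i\in I_{k-1}\cup I_k}\dot z_i^2$ with $I_0:=\emptyset$, so that $\sum_k\sigma_k^2\le2\nu^2$. The functions $\theta$ and $1-\theta$ are nonnegative with bounded second derivative. Thus $(\theta')^2\le C\min\{\theta,1-\theta\}$, which gives
$$|\dot t_k|\le C\sqrt{t_k}\,\sigma_k,\qquad|\ddot t_k|\le C\sigma_k^2.$$
If $\sum_kt_k\le2$, then $\sum_k|\dot t_k|\le C\nu$ and $\sum_k|\ddot t_k|\le C\nu^2$. In this case $H$ and $\sum_kt_kG_k$ are tame. If $\sum_kt_k>2$, then $H$ vanishes near $x$. Either way, the middle term of $F$ has second derivative at most $C\nu^2$ in absolute value.

The first and last terms of $F$ contribute at most $C\nu^2$ and $C\sum_k\sigma_k^2$. Therefore $|\ddot F|\le C\nu^2$. ∎
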